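# Strong Choice without Quantifiers in the First-Order Fragment of Dependently-Typed Higher-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependently-typed higher-order logic (DHOL) has been equipped with a *strong* choice operator, which may be used only where a witness provably exists. This blocks Hilbert's definition of the quantifiers. We ask how much quantification strong choice still provides, and answer the question for extensional choice in the first-order fragment of DHOL. No well-typed quantifier-free formula is equivalent to $\exists x.p\,x$. However, three nested choices define quantification over a subset determined by the choice function, and provability of well-typed quantifier-free problems is undecidable at nesting depth three. This depth is optimal. Up to depth two, choice can be eliminated from such problems in polynomial time over any choice-free first-order theory, dependent types included, and provability is coNP-complete over every fixed signature without axioms. Finally, over one simple base type with a constant, the properties "some choice function makes $F$ true", for well-typed quantifier-free $F$, are exactly the existential second-order properties preserved under extensions.

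## 1 Introduction

DHOL, due to Rothgang et al. [13], is a classical higher-order logic whose base types may take terms as arguments. Such types can be empty, so choice needs a side condition. Ranalter et al. [11] proposed two. Under the *weak* rule, $\varepsilon x{:}A.t$ is well-typed if $A$ is provably inhabited. Under the *strong* rule, $\exists x{:}A.t$ must be provable. Their experiments favored the strong rule, and it was later adopted for the TPTP language [12].

Hilbert's operator can replace the quantifiers, since $\exists x.t$ is equivalent to $t[x/\varepsilon x.t]$. Strong choice instead corresponds to the $\eta$-symbol of Hilbert and Bernays [7]. As Paulson observes [10, §7.3], the usual definition fails for $\eta$, because the defining formula is meaningless whenever it ought to be false. One can recover Hilbert's operator as $\eta x.((\exists x.t)\Rightarrow t)$ [7], but this uses a quantifier. What, then, can strong choice express when there are no quantifiers, and is reasoning about it decidable?

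We know of no earlier treatment of this question. Blass and Gurevich [2] and Otto [9] study the power of choice in the presence of quantifiers. Brown and Smolka [4] give decidable fragments of simple type theory without choice, and Backes and Brown [1] give a complete calculus for unrestricted choice.

*Contributions:* We work with extensional choice and first-order, quantifier-free, strongly typed formulas, and determine both their expressive power and the nesting depth at which provability becomes undecidable. Section 2 fixes the fragment and its models. Section 3 shows, over one simple base type, that strong choice cannot define $\exists$ but defines a relativized version at depth three. It then characterizes the expressible properties. Section 4 eliminates choice up to depth two, with dependent types allowed. Section 5 derives the complexity results.

## 2 Preliminaries

We use the calculus of DHOL [13] in the notation of [11]. Contexts are ordered lists of variable declarations and assumptions. Types $a\,\vec t$ and $a\,\vec u$ are equal, written $\equiv$, exactly when their arguments are provably equal. No declared type is assumed inhabited unless the theory says so.

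Implication is dependent: in $t\Rightarrow u$, the term $u$ is type-checked under the assumption $t$. The abbreviations $t\land u:=\neg(t\Rightarrow\neg u)$ and $t\lor u:=\neg t\Rightarrow u$ inherit this behavior. We freely use weakening, substitution, conversion along $\equiv$, and inversion of typing.

The rules for choice are

$$
\frac{\Gamma,x{:}A\vdash t:o\qquad \Gamma\vdash\exists x{:}A.t}{\Gamma\vdash(\varepsilon x{:}A.t):A}\;\varepsilon_1\texttt{type}
\qquad
\frac{\Gamma,x{:}A\vdash t:o\qquad \Gamma\vdash\exists x{:}A.t}{\Gamma\vdash t[x/\varepsilon x{:}A.t]}\;\varepsilon
$$

$$
\frac{\Gamma\vdash(\varepsilon x{:}A.t):A\qquad\Gamma\vdash A\equiv B\qquad\Gamma,x{:}A\vdash t=_o u}{\Gamma\vdash(\varepsilon x{:}A.t)=_A(\varepsilon x{:}B.u)}\;\texttt{ext}
$$

The weak rule $\varepsilon_2\texttt{type}$ has $\exists x{:}A.\top$ as its second premise. Unless stated otherwise, $\vdash$ refers to the strong system.

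The rule $\texttt{ext}$ is the usual extensionality principle for choice [8]. It is not listed in [11], and we assume it throughout. Its erasure holds in HOL whenever choice is a constant applied to a $\lambda$-term, as in [1].

### 2.1 The First-Order Fragment

First-order types and terms are given by

$$
A::=o\mid a\,t_1\dots t_n,\qquad
t,u::=x\mid f\,t_1\dots t_n\mid\bot\mid t\Rightarrow u\mid t=_Au\mid\forall x{:}A.t\mid\varepsilon x{:}A.t,
$$

with all symbols fully applied. An expression is *quantifier-free* if it contains no $\forall$. Its *depth* is the greatest number of nested occurrences of $\varepsilon$, including those inside types.

A *background theory* is a well-formed theory consisting of declarations

$$a:\Pi x_1{:}A_1\dots\Pi x_n{:}A_n.\,\mathsf{tp},\qquad f:\Pi x_1{:}A_1\dots\Pi x_n{:}A_n.\,B$$

and axioms. The $A_i$ and $B$ are first-order, quantifier-free and choice-free. The axioms are first-order and choice-free, and may contain quantifiers. A *signature* is a background theory without axioms.

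A *problem* is a pair $(\Gamma,F)$ of a context and a formula, both first-order and quantifier-free. It is *strongly typed* if $\Gamma$ is well-formed and $\Gamma\vdash F:o$. It is *provable* if $\Gamma\vdash F$, where the derivation may use all of DHOL. For example, the fixed-point conjectures of [11] amount to the depth-one formula $(\varepsilon y{:}\mathsf{fin}\,N.\,x\neq y)\neq x$ in the context $x:\mathsf{fin}\,N$.

### 2.2 Models

A *structure* $M$ consists of a set $|M|$ and total functions $f^M$ on it. The set $|M|$ is the disjoint union of $\{0,1\}$, a junk element $*$, and *fibers* $a^M(\vec m)$, one for each base type $a$ and tuple $\vec m$. A *choice function* $e$ maps every nonempty subset of $|M|$ to one of its members. We put $e(\emptyset)=*$.

Fix $e$ and an assignment. The type $o$ denotes $\{0,1\}$, and $a\,\vec t$ denotes the fiber over the values of $\vec t$. A term is *true* if its value is $1$. Equality, the connectives and $\forall$ have their usual meaning. The *extension* of $\varepsilon x{:}A.t$ is the set $S$ of elements of $A$ at which $t$ is true, and the value of the term is $e(S)$.

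A tuple $\vec m$ is *well-typed* for a declaration if each $m_i$ lies in $A_i$ under $\vec x\mapsto\vec m$. The structure $M$ is a *model* of a background theory if:

- fibers over ill-typed tuples are empty;
- each $f^M$ sends well-typed tuples into its result type and all other tuples to $*$;
- the axioms are true.

We evaluate lazily. The consequent of an implication is evaluated only if the antecedent is true, the body of a binder only at elements of its type, and the subscript of $=$ never. An occurrence that gets evaluated is *reached*.

**Lemma 1.** *Let $\Gamma\vdash F:o$ over a background theory $T$, where $\Gamma$ is well-formed and $\Gamma,F$ are first-order, possibly with quantifiers.*

*(a) In a model of $T$, under any choice function and any assignment satisfying $\Gamma$, the evaluation of $F$ reaches no empty extension. The same holds for first-order types that are well-formed in $\Gamma$.*

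*(b) $\Gamma\vdash F$ holds if and only if $F$ is true under all such models, choice functions and assignments.*

*Proof.* For (a) and soundness, interpret $\Pi$-types as full dependent products, as in the standard models of [12], and extend $e$ to their subsets. Regard an evaluation that reaches an empty extension as undefined. Induction on derivations shows that, under assignments satisfying the context, well-formed expressions are defined, terms lie in their types, equal types denote the same set, and provable formulas are true. Only the choice rules are new. The premises of $\varepsilon_1\texttt{type}$ and $\varepsilon$ make the extension defined and nonempty. Those of $\texttt{ext}$ make the two extensions equal.

Completeness is the usual term-model argument for the $\varepsilon$-calculus [8]. Suppose $\Gamma\nvdash F$, and call an expression *closed* if its free variables are in $\Gamma$. Starting from the consistent context $\Gamma,\neg F$, run through the closed first-order terms, visiting each infinitely often. Whenever the current term is a well-typed formula, append it or its negation, preserving consistency. Judgments now refer to the union of this chain. Every closed well-typed first-order formula is then decided. Every such provable $\exists x{:}A.t$ has the closed witness $\varepsilon x{:}A.t$.

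For each $\equiv$-class of closed first-order types, take its closed first-order terms modulo provable equality. For $o$ this gives two classes, $0$ and $1$. Let $|M|$ be the disjoint union of these sets and $\{*\}$. Let $a^M([\vec t\,])$ be the set belonging to $a\,\vec t$, and put $f^M([\vec t\,])=[f\,\vec t\,]$. On ill-typed arguments use $\emptyset$ and $*$. Congruence makes this well-defined. Fibers are disjoint because equal base types have equal arguments.

For a closed well-typed term $\varepsilon x{:}A.t$, let $e$ send the set
$$\{[u] : u\text{ is closed of type }A\text{ and }t[x/u]\text{ is provable}\}$$
to $[\varepsilon x{:}A.t]$. This class belongs to the set by rule $\varepsilon$. If two choice terms give the same set, their types are equal. Their bodies are provably equivalent, since otherwise a closed witness would separate them. So $\texttt{ext}$ makes $e$ well-defined. Extend $e$ arbitrarily to a choice function.

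Induction on $t$ now shows that $t$ has the value $[t\sigma]$ under the assignment $[\sigma]$ whenever the closed instance $t\sigma$ is well-typed, and likewise for types. For an implication, the consequent is needed only if the antecedent is provable, and then it is well-typed. For $\forall$ we use closed witnesses. Thus $M$ is a model of $T$ in which $\Gamma$ holds and $F$ fails. ∎

## 3 Choice in Place of Quantifiers

In this section the signature has one base type $\iota$, without arguments, and finitely many function and predicate symbols over $\iota$, including a constant $c$. Its models are ordinary first-order structures. For a closed, quantifier-free, strongly typed formula $F$, let $\operatorname{Mod}(F)$ be the class of structures in which *some* choice function makes $F$ true.

### 3.1 Extensions

**Lemma 2.** *Let $F$ be closed, quantifier-free and strongly typed, and let $M$ be a substructure of $N$. For every choice function on $M$ there is one on $N$ that gives $F$ the same value.*

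*Proof.* Given $e$, put $e'(S)=e(S\cap|M|)$ if this intersection is nonempty, and choose arbitrarily otherwise. We show by induction that a quantifier-free term has the same value in $(M,e)$ and $(N,e')$, under any assignment into $M$ for which its evaluation in $(M,e)$ reaches no empty extension.

Only choice terms need an argument. By the induction hypothesis, the extension in $N$ intersects $|M|$ in the extension in $M$. The latter is nonempty, so $e'$ and $e$ pick the same element. Lemma 1(a) lets us apply this to $F$. ∎

An extension can turn $\exists x.p\,x$ from false to true. Hence no such $F$ is equivalent to it: every attempt to define $\exists$ from strong choice in this fragment fails, and not just Hilbert's.

### 3.2 Relativized Quantifiers

Lemma 2 leaves room for quantifiers whose range depends on the choice function. Put
$$D(z)\;:=\;(\varepsilon y.\;y=c\lor y=z)\neq c.$$
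Thus $D(z)$ says that $z\neq c$ and $z$ is chosen from $\{c,z\}$. Every set of individuals that omits $c$ is defined by $D$ under a suitable choice function. Given $\varphi(z)$, write $Z(z)$ for $D(z)\land\varphi(z)$ and put
$$\mathsf E z.\varphi\;:=\;\bigl(\varepsilon w.\;w=c\lor(Z(w)\land w=\varepsilon z.Z(z))\bigr)\neq c.$$
If $\varphi$ is quantifier-free of depth $d$, then $\mathsf Ez.\varphi$ is quantifier-free of depth $\max(d,1)+2$.

**Theorem 3.** *Let $\Gamma$ and $\varphi$ be first-order, with $\Gamma,z{:}\iota\vdash\varphi:o$. Then $\mathsf Ez.\varphi$ is strongly typed in $\Gamma$ and provably equivalent to $\exists z.\,D(z)\land\varphi$.*

*Proof.* The choice terms binding $y$ and $w$ have the witness $c$. The term $\varepsilon z.Z(z)$ is checked under the assumption $Z(w)$, so it has the witness $w$.

For the equivalence we use Lemma 1(b). If nothing satisfies $Z$, the term binding $w$ has the extension $\{c\}$, and $\mathsf Ez.\varphi$ is false. Otherwise let $m$ be the value of $\varepsilon z.Z(z)$. The extension is then $\{c,m\}$. Since $m$ satisfies $D$, the element chosen from this set is not $c$, so $\mathsf Ez.\varphi$ is true. ∎

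The inner choice shrinks an unknown set to a pair on which the choice function is already known. The use of extensionality on a conditionally defined pair recalls Diaconescu's argument [5].

Let $D^+(z)$ be $z=c\lor D(z)$. Then $\varphi(c)\lor\mathsf Ez.\varphi$ expresses $\exists z.\,D^+(z)\land\varphi$. Working from the inside out, we can therefore express every formula of ordinary first-order logic relativized to $D^+$.

### 3.3 Expressive Power

With the choice function quantified existentially, Lemma 2 is the only obstacle to expressing an existential second-order property.

**Theorem 4.** *Over the signatures of this section, a class of structures equals $\operatorname{Mod}(F)$ for some closed, quantifier-free, strongly typed $F$ if and only if it is closed under extensions and definable by an existential second-order sentence.*

#### Proof that the conditions are necessary

Closure under extensions is Lemma 2. For definability, replace each choice term in $F$ by a function variable applied to the variables bound above it. Arguments and values of type $o$ are handled by case distinctions and relation variables. A first-order sentence can state that:

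- the resulting formula holds;
- each function returns a member of the corresponding extension if that extension is nonempty;
- the functions agree whenever their extensions are equal and nonempty.

A choice function yields such functions. Conversely, such functions yield a partial choice function, which we extend. In both directions the values at empty extensions are irrelevant by Lemma 1(a).

#### Proof that the conditions are sufficient

Let $\Theta=\exists R_1\dots R_p.\theta$ be preserved under extensions, with $\theta$ first-order. We may assume that all $R_i$ have the same arity $k\geq1$. We code these relations into the choice function.

Write $x\preceq y$ for $(\varepsilon u.\,u=x\lor u=y)=x$. A *pattern* is a total preorder on $\{1,\dots,k\}$. A tuple $\vec x$ has pattern $\pi$ if $\preceq$ compares its entries as $\pi$ prescribes. For each $i$, each pattern $\pi$ and each $l\in\{0,\dots,k\}$, take a *block* $B_{i,\pi,l}$ of $k+1$ new variables. Let $\vec b$ list all these variables.

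Obtain $\theta'$ from $\theta$ by replacing $R_i(\vec x)$ with the disjunction, over all $\pi$ and $l$, of the following statement, where $U=\{x_1,\dots,x_k\}$:

> $\vec x$ has pattern $\pi$, $l$ is least such that $B_{i,\pi,l}\cap U=\emptyset$, and the element chosen from $U\cup B_{i,\pi,l}$ lies in $U$.

This is quantifier-free. It is strongly typed because it chooses only from explicitly listed nonempty sets.

Let $\sigma$ be a first-order sentence describing the models of $\Theta$ with fewer than $|\vec b|$ elements. There are finitely many up to isomorphism. Using Theorem 3, let $F$ say that $D^+$ is closed under all function symbols, including constants, and that $\sigma\lor\exists\vec b.\theta'$ holds with its quantifiers relativized to $D^+$.

If $F$ is true in $(M,e)$, then $D^+$ defines a substructure that satisfies $\sigma$, or satisfies $\theta$ for some relations. That substructure satisfies $\Theta$, and hence so does $M$.

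Conversely, let $M$ satisfy $\Theta$ with relations $R_i$. Order its individuals linearly with $c$ greatest, and let $e$ pick the smaller element of each pair. Then $D^+$ holds everywhere and $\preceq$ is this order. If $M$ has fewer than $|\vec b|$ individuals, it satisfies $\sigma$ and we are done.

Otherwise assign distinct individuals to $\vec b$. For each $i$ and $\vec x$, consider the set $U\cup B_{i,\pi,l}$ selected above. It has at least three elements, so $e$ is not yet fixed on it. It contains exactly one whole block, because $|U|\leq k$. It therefore determines $i$, $\pi$ and $U$, and thus $\vec x$. So we may let $e$ pick an element of $U$ from this set exactly when $R_i(\vec x)$ holds. Then $F$ is true. ∎

## 4 Elimination at Depth Two

We return to dependent types. A model can be viewed as an ordinary first-order structure with the constants $0,1,*$, the functions $f^M$ and the relations $x\in a(\vec y)$. The sentence in the next theorem is in this language.

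**Theorem 5.** *From a strongly typed problem $(\Gamma,F)$ of depth at most two over a background theory $T$, one can compute in polynomial time a choice-free existential sentence $H^\exists$ with the following property. A model of $T$ satisfies $H^\exists$ if and only if some choice function and assignment on it satisfy $\Gamma$ and falsify $F$. In particular, $\Gamma\vdash F$ if and only if no model of $T$ satisfies $H^\exists$.*

At depth three no first-order sentence can do this, however large. Indeed, by Theorem 3, some choice function makes $D(d)\land\neg\mathsf Ez.\neg D(f z)$ true exactly when $f^n d\neq c$ for all $n\geq 0$. By compactness this property is not first-order.

The natural approach is to name the value of each choice term and, whenever two values differ, to name a point separating the two extensions. Tableaux handle extensionality in this way [4]. At depth two the process need not stop. Evaluating an outer body at a new point creates new instances of its inner choice terms. These must be separated from the outer term, which requires further points. We stop the regress by changing the choice function.

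### 4.1 Notation

Delete the subscripts of $=$. Let $H$ be the conjunction, in order, of the entries of $\Gamma$ followed by $\neg F$, reading a declaration $x:A$ as $x\in A$. By Lemma 1(a), the evaluation of $H$ in a model of $T$ never reaches an empty extension, whatever the assignment and the choice function.

Let $n\geq1$ bound the number of occurrences of $\varepsilon$ in $H$. An occurrence is *outer* if it lies inside no other, and *inner* otherwise. For the $i$-th outer occurrence $\varepsilon x{:}A_i.t_i$, let $\chi_i(x)$ be $x\in A_i\land t_i$.

Fix a model $M$ and an assignment to the variables of $\Gamma$. Write $X_i^h$ for the set defined by $\chi_i$ under a choice function $h$. Write $Y_{ij}(w)$ for the extension of the $j$-th inner occurrence of $\chi_i$ at $x=w$. Since the depth is at most two, $Y_{ij}(w)$ does not depend on the choice function.

Let $\mathcal S_i(w)$ be the family of nonempty sets among the $Y_{ij}(w)$. It has at most $n$ members, and

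$$\text{whether } w\in X_i^h \text{ depends only on the values of } h \text{ on } \mathcal S_i(w).\tag{1}$$

### 4.2 Localizing the Choice Function

**Lemma 6.** *Let $H$ be true under $e$. Let $I$ be the set of reached outer occurrences, and put $v_i=e(X_i^e)$ for $i\in I$. There are a choice function $e'$ and a set $W\subseteq|M|$, containing all $v_i$ and of size at most $s:=2^{10}n^{12}$, such that for all $i\in I$ and $S\subseteq|M|$,*
$$S\cap W=X_i^{e'}\cap W\quad\text{implies}\quad e'(S)=v_i.$$

In particular $e'(X_i^{e'})=v_i$. So $H$ is true under $e'$ and reaches the same outer occurrences.

*Proof.* Indices $i$ range over $I$. Each $X_i^e$ is nonempty, so $v_i\in X_i^e$. Put $k=8n$ and $K=n^2k$.

*Step 1: Initial data.* Let $W_0$ contain all $v_i$ and one point of the symmetric difference of any two distinct sets $X_i^e$. Then $|W_0|\leq n^2$. Let the family $\mathcal F$ consist of the $X_i^e$ and the members of all $\mathcal S_i(w)$ with $w\in W_0$. Then $|\mathcal F|\leq n+n^4$.

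*Step 2: Freezing values.* Call a choice function *admissible* if it agrees with $e$ on $\mathcal F$. Call $w$ *undecided for $i$* if two admissible functions $h$ give different answers to $w\in X_i^h$. Its *free part* is $\mathcal S_i(w)\setminus\mathcal F$, which is nonempty by (1).

We enlarge $\mathcal F$ by the argument of the Erdős–Rado sunflower lemma. Suppose some $i$ has undecided points, but does not have $K$ of them with pairwise disjoint free parts. Take a maximal collection of its undecided points with pairwise disjoint free parts, and add those parts to $\mathcal F$. Repeat as long as possible.

Each step adds at most $Kn$ sets. By maximality, it shrinks the free part of every point that was undecided for $i$. Enlarging $\mathcal F$ never creates undecided points or enlarges free parts. So each $i$ is treated at most $n$ times, and at most $n^5k$ sets are added in total.

At the end, each $i$ is of one of two kinds:

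- It is *rigid*: it has no undecided points, so $X_i^h=X_i^e$ for all admissible $h$.
- It is *flexible*: it has $K$ undecided points with pairwise disjoint free parts.

*Step 3: Moving the flexible sets.* For each flexible $i$, select a set $W_i$ of $k$ of these points, so that all selected free parts, over all $i$, are pairwise disjoint. This can be done greedily. Selections for the other indices use at most $(n-1)kn$ sets, and each set excludes at most one of the $n^2k$ candidates.

Let $\mathcal G$ be the union of $\mathcal F$ and the selected free parts. Then
$$|\mathcal G|\leq n+n^4+n^5k+n^2k\leq32n^6<2^k.$$
Hence each flexible $i$ has a subset $P_i\subseteq W_i$ that differs from $G\cap W_i$ for every $G\in\mathcal G$.

There is an admissible $h$ with $X_i^h\cap W_i=P_i$ for all flexible $i$. To construct it, take for each selected point an admissible function that gives the desired answer there, and copy its values on the free part of that point. The parts are disjoint, so these prescriptions are compatible. By (1) they have the desired effect.

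*Step 4: The new choice function.* Let $W$ consist of $W_0$, all $W_i$, and one point of the symmetric difference of any two distinct members of $\mathcal G$. Then $|W|\leq9n^2+512n^{12}\leq s$. Say that $S$ *fits* $i$ if

- $i$ is rigid and $S\cap W=X_i^e\cap W$, or
- $i$ is flexible, $S\cap W_0=X_i^e\cap W_0$, and $S\cap W_i=P_i$.

We make three observations. First, if $S$ fits $i$, then $v_i\in S$, because $v_i\in X_i^e\cap W_0$. Second, if $S$ fits both $i$ and $i'$, then $X_i^e$ and $X_{i'}^e$ agree on $W_0$, so they are equal and $v_i=v_{i'}$. Third, if $S\in\mathcal G$ fits $i$, then $i$ is rigid by the choice of $P_i$. In that case $S=X_i^e$, since $W$ separates the members of $\mathcal G$, and so $h(S)=v_i$.

Put $e'(S)=v_i$ if $S$ fits some $i$, and $e'(S)=h(S)$ otherwise. By the observations, $e'$ is a choice function that agrees with $h$ on $\mathcal G$. In particular it is admissible.

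Each $X_i^{e'}$ fits $i$. For rigid $i$ it equals $X_i^e$. For flexible $i$, by (1), it agrees with $X_i^e$ on $W_0$ and with $X_i^h$ on $W_i$. Whether $S$ fits $i$ depends only on $S\cap W$, so the lemma follows. ∎

### 4.3 Proof of the Elimination Theorem

The sentence $H^\exists$ existentially quantifies:

- the variables of $\Gamma$, and variables $w_1,\dots,w_s$;
- a variable $v_i$ for each outer occurrence;
- a variable $u_p$ for each triple $p=(i,j,l)$, where $j$ is an inner occurrence of $\chi_i$ and $1\leq l\leq s$;
- a variable $z_{pq}$ for each pair of triples.

Let $\tilde H$ be $H$ with each outer occurrence replaced by its $v_i$. Let $\chi_{il}$ be $\chi_i(w_l)$ with each inner occurrence $j$ replaced by $u_{(i,j,l)}$. For $p=(i,j,l)$, let $Y_p(y)$ be the formula expressing $y\in Y_{ij}(w_l)$. All these formulas are choice-free.

Call $i$ *active* if the position of $v_i$ is reached in $\tilde H$. Call $(i,j,l)$ *active* if $i$ is active and the position of $u_{(i,j,l)}$ is reached in $\chi_{il}$. Being reached is a quantifier-free condition: it is the conjunction of the antecedents of those implications whose consequent contains the position.

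The matrix of $H^\exists$ states $\tilde H$ together with the following, for all active $i,i',p,q$:

1. $\bigvee_l(v_i=w_l\land\chi_{il})$.
2. $Y_p(u_p)$.
3. If $\bigwedge_l(\chi_{il}\Leftrightarrow\chi_{i'l})$, then $v_i=v_{i'}$.
4. If $\bigwedge_l(\chi_{il}\Leftrightarrow Y_p(w_l))$, then $v_i=u_p$.
5. If $Y_p(z_{pq})\Leftrightarrow Y_q(z_{pq})$, then $u_p=u_q$.

Formulas occurring as arguments are named by further existential variables with values in $\{0,1\}$. There are polynomially many conditions, each of polynomial size, so $H^\exists$ can be written down in polynomial time.

Suppose $H$ is true under some assignment and choice function. Take $e'$ and $W$ from Lemma 6, and let $w_1,\dots,w_s$ include all elements of $W$. Give $v_i$ and $u_p$ the values of the corresponding choice terms under $e'$. Let $z_{pq}$ separate the sets defined by $Y_p$ and $Y_q$ whenever they differ. Then $\tilde H$ and condition 5 hold. Conditions 1 and 2 hold because reached extensions are nonempty and $v_i\in W$ for active $i$. Conditions 3 and 4 are instances of Lemma 6.

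Conversely, suppose the matrix is satisfied. Define $e(S)$ for nonempty $S$ by the first applicable clause:

- If $S$ is defined by $Y_p$ for an active $p$, put $e(S)=u_p$. This is unambiguous by 5 and lies in $S$ by 2.
- If some active $i$ satisfies $w_l\in S\Leftrightarrow\chi_{il}$ for all $l$, put $e(S)=v_i$. This is unambiguous by 3 and lies in $S$ by 1.
- Otherwise pick any member of $S$.

Let $i$ be active. By the first clause, the evaluation of $\chi_i(w_l)$ under $e$ follows that of $\chi_{il}$ step by step. Hence $w_l\in X_i^e\Leftrightarrow\chi_{il}$ for all $l$, and $X_i^e$ is nonempty by 1. It follows that $e(X_i^e)=v_i$, by condition 4 if the first clause applies and by the second clause otherwise. The evaluation of $H$ therefore follows that of $\tilde H$, and $H$ is true.

The last claim of the theorem follows from Lemma 1(b). ∎

## 5 Decision Problems and Results

As in [11], we treat type-checking and proving as separate tasks. A decision procedure for provability may assume that its input is well-typed. Let $\Sigma_0$ be the signature with $\iota:\mathsf{tp}$, constants $c,d:\iota$, and $f,g:\iota\to\iota$.

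**Theorem 7.** *For extensional strong choice, the following hold.*

*(a) Over every fixed signature, provability of strongly typed problems of depth at most two is coNP-complete. Every unprovable such problem has a finite countermodel.*

*(b) Over $\Sigma_0$, provability of strongly typed problems of depth three is r.e.-complete.*

#### Proof for depth two

Variables of type $o$ give coNP-hardness. By Theorem 5, it remains to show that satisfiability of existential sentences in models of the signature is in NP, and that finite models suffice.

A *table* consists of finitely many elements including $0,1,*$, a label $a(\vec m)$ naming the fiber of each other element, and finitely many entries $f(\vec m)=m'$, at most one for each $f(\vec m)$. It is *correct* if:

- for every label and entry, it has the entries needed to evaluate, at $\vec m$, the types in the declaration of $a$ or $f$;
- according to these evaluations, the tuples in labels are well-typed, and the entries meet the condition on $f^M$ in the definition of a model.

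Given a model of an existential sentence, record the witnesses and the entries needed to evaluate the matrix. Then add labels and entries from the model until the table is correct. Each label or entry for a symbol demands boundedly many further ones, all for symbols declared earlier. As the signature is fixed, the table grows only by a constant factor.

Conversely, a correct table extends to a finite model. Process the declarations in order. Give each fiber over a well-typed tuple its labeled elements and one new element. Send each well-typed argument tuple without an entry to the new element of its result type, or to $0$ if that type is $o$. A result type other than $o$ is a fiber over a well-typed tuple, by soundness for the preceding declarations. All evaluations recorded in the table are preserved.

So it suffices to guess a correct table of polynomial size and check the matrix in it.

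#### Proof for depth three

We use Gurevich's theorem [6; see also 3]: unsatisfiability is r.e.-complete for first-order sentences $\forall z.\varphi(z)$ in which $\varphi$ is quantifier-free and uses only equality and two unary function symbols $f,g$. Given $\varphi$, put
$$G\;:=\;D(d)\land\neg\,\mathsf Ez.\neg\bigl(\varphi(z)\land D(fz)\land D(gz)\bigr).$$
By Theorem 3, $G$ is strongly typed. It is quantifier-free and has depth three.

If $G$ is true, then $D$ defines a nonempty set that is closed under $f$ and $g$ and on which $\varphi$ holds everywhere. This set is a model of $\forall z.\varphi$.

Conversely, take a model of $\forall z.\varphi$. Let $d$ be any of its elements, and add a new element $c$ with $fc=gc=c$. Choose $z$ from each pair $\{c,z\}$ with $z\neq c$. Then $D$ defines the original model, and $G$ is true.

By Lemma 1(b), $\neg G$ is provable exactly when $\forall z.\varphi$ is unsatisfiable. Provability is r.e., so it is r.e.-complete. ∎

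Every typing obligation in this reduction is discharged by the constant $c$ or by a bound variable. The undecidability therefore does not come from type-checking.

### 5.1 Comparison with Weak Choice

Table 1 compares the two rules. Its second column is Theorem 7, and the other columns are routine.

| depth at most | $\varepsilon_1$ type-check | $\varepsilon_1$ prove | $\varepsilon_2$ type-check | $\varepsilon_2$ prove |
|---|---|---|---|---|
| 1 or 2 | r.e.-complete | **coNP-complete** | in P | r.e.-complete |
| 3 or more | r.e.-complete | **r.e.-complete** | in P | r.e.-complete |

*Table 1: Quantifier-free first-order problems over $\Sigma_0$, with extensional choice.*

With $\varphi$ as above, $(\varepsilon z.\neg\varphi)=c$ is strongly typed exactly when $\exists z.\neg\varphi$ is provable. This is the familiar undecidability of typing for $\eta$ [10]. Weak typing over $\Sigma_0$ is simple typing, since $\iota$ and $o$ are inhabited.

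Under the weak rule, the depth-one formula $\neg\varphi(\varepsilon z.\neg\varphi)$ is provably equivalent to $\exists z.\neg\varphi$. The latter is provable exactly when it is valid in first-order logic. Soundness here follows as in Lemma 1, letting an empty choice return a fixed element of its type.

## 6 Conclusion

We have determined how much quantification extensional strong choice provides in the quantifier-free first-order fragment of DHOL. Up to depth two, refuting a well-typed problem is an existential first-order question over any choice-free background theory. Without axioms, all the undecidability then lies in type-checking. From depth three on, strong choice defines relativized quantifiers, and proving is undecidable even when typing is evident.

The polynomial in Theorem 5 is large, and we have not implemented the elimination. A practical version would let a prover discharge shallow choice problems with a ground solver. Choice at function types and choice without $\texttt{ext}$ remain to be investigated.

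## References

[1] J. Backes and C. E. Brown. Analytic tableaux for higher-order logic with choice. *J. Autom. Reasoning* 47, 2011.

[2] A. Blass and Y. Gurevich. The logic of choice. *J. Symb. Logic* 65, 2000.

[3] E. Börger, E. Grädel, and Y. Gurevich. *The Classical Decision Problem*. Springer, 1997, Chapter 4.

[4] C. E. Brown and G. Smolka. Extended first-order logic. *TPHOLs*, 2009.

[5] R. Diaconescu. Axiom of choice and complementation. *Proc. Amer. Math. Soc.* 51, 1975.

[6] Y. Gurevich. The decision problem for standard classes. *J. Symb. Logic* 41, 1976.

[7] D. Hilbert and P. Bernays. *Grundlagen der Mathematik II*. Springer, 1939.

[8] A. C. Leisenring. *Mathematical Logic and Hilbert's ε-Symbol*. MacDonald, 1969.

[9] M. Otto. Epsilon-logic is more expressive than first-order logic over finite structures. *J. Symb. Logic* 65, 2000.

[10] L. C. Paulson. A formulation of the simple theory of types (for Isabelle). *COLOG-88*, 1990. arXiv:cs/9301107.

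[11] D. Ranalter, C. E. Brown, and C. Kaliszyk. Experiments with choice in dependently-typed higher-order logic. *LPAR*, 2024.

[12] D. Ranalter, C. Kaliszyk, F. Rabe, and G. Sutcliffe. The dependently typed higher-order form for the TPTP World. arXiv:2507.03208, 2025.

[13] C. Rothgang, F. Rabe, and C. Benzmüller. Theorem proving in dependently-typed higher-order logic. *CADE*, 2023. Extended version: arXiv:2305.15382.
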